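# Policy Difference Estimation Beyond Tabular MDPs: Instance-Dependent PAC Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of episodes needed to identify an $\epsilon$-optimal policy from a finite set $\Pi$. For tabular MDPs, Narang, Wagenmaker, Ratliff and Jamieson showed that it is enough to learn how each policy deviates from one reference policy, at an additive cost of $\mathrm{poly}(S,A,H)/\epsilon^{5/3}$. They left open whether such a guarantee extends to function approximation. We show that it does. Given any function class of dimension $d$ that contains the rewards and one-step backups, their complexity measure is attainable however many states there are, at an additive cost of $\mathrm{poly}(d,A,H)/\epsilon$. The dimension does not enter the leading terms, even in low-rank MDPs with unknown features. Our bound also involves a refined complexity that exploits the class, and can be as small as the square root of the tabular bound. A lower bound shows that the additive term has the best possible order in $\epsilon$.

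## 1 Introduction

A recommendation service often has to choose among policies that agree in most situations. Its decisions affect what users do next, so the comparison is a problem of PAC policy identification in a Markov decision process (MDP). Similar policies should be cheap to compare, which worst-case bounds do not reflect. In addition, the state is a user's history and may never be seen twice, so the learner must generalize across states.

Narang et al. [1] address the first of these issues. Let $\phi_h^\pi$ be the state-action visitation of $\pi$ at step $h$, let $\Delta(\pi)$ be its gap, and define

$$\rho_\Pi=\sum_{h=1}^H\inf_\mu\max_{\pi\in\Pi}\frac{1}{\max\{\epsilon,\Delta(\pi)\}^2}\sum_{s,a}\frac{(\phi_h^\pi(s,a)-\phi_h^{\pi^\star}(s,a))^2}{\phi_h^\mu(s,a)},$$

where $\mu$ ranges over all exploration policies. With $\bar\epsilon=\max\{\epsilon,\Delta_{\min}\}$, the sample complexity of their algorithm PERP is, up to logarithms,

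$$\Big(H^4\rho_\Pi+\max_{\pi\in\Pi}\frac{HU(\pi,\pi^\star)}{\max\{\epsilon,\Delta(\pi)\}^2}\Big)\log\frac{|\Pi|}{\delta}+\frac{\mathrm{poly}(S,A,H)}{\bar\epsilon^{5/3}}.\tag{1.1}$$

Here $U$ measures the cost of learning the behavior of a reference policy.

Two things confine (1.1) to small problems. The last term grows with the number of states $S$. Moreover, $\rho_\Pi$ allows a state-action pair to be learned only by visiting it. This raises the question: *can policy differences be exploited when the learner has to generalize?*

To see what generalization can gain, consider an MDP with $H=2$, states $u,z$ and actions $0,\dots,m$, where $m\ge2$. Episodes start in $u$, and step 1 gives no reward. A hidden action $i\ne0$ leads to $z$ with probability $p_0$. In every other case the next state is $u$. At step 2 the reward is Bernoulli with mean $(1+\theta\psi(s,a))/2$ for a hidden sign $\theta$. Here $\kappa\in(0,1/4]$ and

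$$\psi(u,1)=\kappa,\qquad \psi(u,2)=-\kappa,\qquad \psi(u,a)=0\text{ otherwise},\qquad \psi(z,\cdot)=1.$$

Let $\Pi=\{\pi_1,\pi_2\}$, where $\pi_j$ plays $0$ and then $j$, and let $\epsilon<\kappa$. Neither policy visits $z$, yet $z$ is the best place to compare them.

**Proposition 1.** *For $m=2$ and $p_0=2\kappa$, we have $\rho_\Pi\ge4/\kappa^2$. Given the features $(1,\psi)$, our algorithm uses $\widetilde O(1/\kappa)$ episodes.*

**Contributions.**

1. We prove a policy-difference bound with function approximation (Theorem 1). It needs no reachability or coverage assumption, and the size of the function class appears only in the lower-order term.
2. We deduce that (1.1) holds with $S$ replaced by the dimension of the class, $H^4$ by $H^3$, and $\bar\epsilon^{-5/3}$ by $\bar\epsilon^{-1}$ (Corollary 1). This covers tabular MDPs and low-rank MDPs with unknown features.
3. For linear MDPs, we replace the feature norms in the bound of PEDEL [2] by norms of feature differences (Corollary 2).
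4. We show that the form of our lower-order term is necessary (Proposition 2).

The idea behind these results is that the function class need only be learned to accuracy about $\sqrt\epsilon$. The remaining error can be removed by reweighting fresh data, and the weights can be constructed while the data are collected.

## 2 Related Work

**Worst-case guarantees with function approximation.** Our assumption is the closure condition of Wang et al. [9], without their eluder dimension condition. Low-rank MDPs with unknown features are studied in [10, 11]. Huang and Cheng [12] recently obtained the near-minimax rate $\widetilde O(H^4d_0A\log|\Theta|/\epsilon^2)$ for rank $d_0$ and a model class $\Theta$. These bounds concern the globally optimal policy and are not instance-dependent. In all of them, the complexity of the class multiplies the leading power of $1/\epsilon$.

**Instance-dependence.** Estimating differences originates in linear bandits [6, 7]. In tabular MDPs, see [3] for gap-dependent upper bounds and [4] for lower bounds. The closest work is [1], from which we take the reference policy, the quantity $U$ and the elimination scheme. Kone and Jamieson [5] have since achieved optimal exact identification in tabular MDPs in the limit $\delta\to0$. For linear MDPs, the closest result is PEDEL [2], which estimates each policy's value separately. Wagenmaker and Foster [8] study instance-optimal regret for general model classes. Our lower bound follows their observation that searching for an informative action has a cost of its own.

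**Techniques.** Our estimator is doubly robust [13, 14]. Correcting a regression with balancing weights is due to [15, 16], and [17] uses balancing weights for off-policy evaluation. Those works take the data as given, whereas we must also find a near-optimal design in an unknown MDP. We also use logarithmic losses for relative-error bounds [18, 19], optimism over confidence sets [20], barycentric spanners [21], and multiplicative weights [22, 23]. Lemma 2(c) is a variant of the elliptical potential argument; a related bound appears in [12].

## 3 Preliminaries and Problem Setting

**MDPs.** The state space $\mathcal S$ is finite or countable, there are $A$ actions, and the horizon is $H$. Episodes start at a fixed state $s_1$. Write $x_h=(s_h,a_h)$. The reward $R_h\in[0,1]$ has mean $r_h(x_h)$, and $P_hV(x)=\sum_{s'}P_h(s'|x)V(s')$. Both $r_h$ and $P_h$ are unknown.

Policies are Markov and may be randomized. We use mixtures of policies freely, since a mixture has the same visitations as some Markov policy. Let $w_h^\pi$ and $\phi_h^\pi$ be the laws of $s_h$ and $x_h$ under $\pi$, and let $Q_h^\pi$ be its action-value function. For a function $f$ attached to step $h$, write $\mathbb E_\pi f=\mathbb E_\pi f(x_h)$ and $f(s,\pi)=\sum_a\pi_h(a|s)f(s,a)$.

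**Policy identification.** The set $\Pi$ is finite, with $|\Pi|\ge2$. Let $\pi^\star$ maximize the value $V^\pi$ over $\Pi$. As in [1],

$$\Delta_{\min}=\min_{\pi\in\Pi\setminus\{\pi^\star\}}(V^{\pi^\star}-V^\pi),\qquad\Delta(\pi)=\max\{V^{\pi^\star}-V^\pi,\Delta_{\min}\}.$$

Given $\epsilon\ge0$ and $\delta\in(0,1/2]$, the learner must return $\hat\pi\in\Pi$ with $V^{\hat\pi}\ge V^{\pi^\star}-\epsilon$, with probability at least $1-\delta$. We assume $0<\bar\epsilon\le H$, and set $\epsilon_\ell=H2^{-\ell}$ and $\iota=\lfloor\log_2(2H/\bar\epsilon)\rfloor$. The letter $C$ denotes universal constants.

**Function approximation.**

**Assumption 1.** The learner knows a number $d\ge1$ and classes $\mathcal F_h$ of functions $\mathcal S\times\mathcal A\to[0,1]$ such that:

1. $r_h\in\mathcal F_h$, and $P_hV\in\mathcal F_h$ for every $V:\mathcal S\to[0,1]$ and $h<H$;
2. for each $\alpha\in(0,1]$, $\mathcal F_h$ contains an $\alpha$-net in the supremum norm of size at most $(3/\alpha)^d$.

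Tabular MDPs satisfy this with $d=SA$. In a *low-rank MDP*, $r_h$ and all $P_h(s'|\cdot)$ are linear in a feature map $\varphi_h:\mathcal S\times\mathcal A\to\mathbb R^{d_0}$, which is an unknown member of a known finite class $\Phi$. Let $\mathcal F_h$ consist of the $[0,1]$-valued functions that are linear in some member of $\Phi$. The volume bound for nets gives $d=d_0+\log|\Phi|$. A *linear MDP* is the case $|\Phi|=1$.

**The complexity measure.** For $B\ge1$, define

$$\sigma_h^2(\pi,\mu,B)=\inf\big\{\mathbb E_\mu\omega^2:\ \|\omega\|_\infty\le B,\ \ \mathbb E_\mu[\omega f]=\mathbb E_\pi f-\mathbb E_{\pi^\star}f\ \text{ for all }f\in\mathcal F_h\big\},$$

where $\omega:\mathcal S\times\mathcal A\to\mathbb R$ and $\inf\emptyset=\infty$. Set

$$\rho_\Pi(B)=\sum_{h=1}^H\inf_\mu\max_{\pi\in\Pi}\frac{\sigma_h^2(\pi,\mu,B)}{\max\{\epsilon,\Delta(\pi)\}^2}.$$

The tabular measure $\rho_\Pi$ corresponds to importance weights, which are correct for every function. Here the weights need only be correct on $\mathcal F_h$.

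## 4 What is the Sample Complexity with Function Approximation?

In a linear MDP, let $\varphi_h^\pi=\mathbb E_\pi\varphi_h$ and $\Lambda_h(\mu)=\mathbb E_\mu[\varphi_h\varphi_h^\top]$. One might expect (1.1) to hold with $\rho_\Pi$ replaced by

$$\rho_\Pi^{\rm lin}=\sum_{h=1}^H\inf_\mu\max_{\pi\in\Pi}\frac{\|\varphi_h^\pi-\varphi_h^{\pi^\star}\|^2_{\Lambda_h(\mu)^{-1}}}{\max\{\epsilon,\Delta(\pi)\}^2}.$$

This is false, because a design that needs large weights can be hard to find.

**Proposition 2.** *Let $1\le B\le1/(m\kappa)$ and $p_0=2\kappa/B$. The $2m$ MDPs of Section 1, indexed by $(i,\theta)$, are linear MDPs with common features and $d=A=m+1$. On each of them,*

$$\bar\epsilon=\kappa,\qquad \rho_\Pi^{\rm lin}\le\rho_\Pi(B)\le4B/\kappa,\qquad U_\Pi\le11,$$

*with $U_\Pi$ as defined below. If an algorithm returns $\pi^\star$ within $N$ episodes with probability at least $0.9$ on each of them, then $N\ge0.08\,mB/\kappa$.*

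### 4.1 Main Result

Following [1], let

$$J_h^{\pi,\pi'}(s)=Q_h^\pi(s,\pi)-Q_h^\pi(s,\pi'),\qquad U(\pi,\pi')=\sum_{h=1}^H\mathbb E_{\pi'}\big[J_h^{\pi,\pi'}(s_h)^2\big].$$

The cost of the reference policy, summed over the epochs of elimination, is

$$U_\Pi=\sum_{\ell=1}^{\iota}\ \max_{\pi\in\Pi:\,\Delta(\pi)\le2\epsilon_\ell}\frac{HU(\pi,\pi^\star)}{\epsilon_\ell^2}\ \le\ 4\iota\max_{\pi\in\Pi}\frac{HU(\pi,\pi^\star)}{\max\{\epsilon,\Delta(\pi)\}^2}.$$

**Theorem 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy of $\Pi$ after at most*

$$\inf_{B\ge1}\Big\{C\big(H^3\iota\,\rho_\Pi(B)+U_\Pi\big)\log\frac{|\Pi|\iota}{\delta}+C_{\rm poly}\frac{B}{\bar\epsilon}\Big\}$$

*episodes, where $C_{\rm poly}=\mathrm{poly}(d,A,H,\iota,\log|\Pi|,\log\frac1\delta)$.*

The algorithm does not take $B$ as an input. A moderate value of $B$ always recovers the tabular complexity.

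**Lemma 1.** *Suppose that at each step the state visitations of all policies span a space of dimension at most $d_0\le d$. (This always holds for $d_0=d$.) Then*

$$\rho_\Pi(2dA)\le\min\{2\rho_\Pi,\ 4Hd_0A/\bar\epsilon^2\}.$$

We claim no improvement in the $U$ term. The theorem in [1] displays a single maximum where we have a sum. However, the bound reached at the end of its proof also sums this term over the epochs.

The last term of Theorem 1 has the right order. In Proposition 2, take $m=\lceil\kappa^{-c}\rceil$ for a sufficiently small $c>0$ and let $\kappa\to0$. The lower bound then exceeds our leading terms by a power of $1/\kappa$. With $B=1$, this shows that the exponent of $1/\bar\epsilon$ cannot be lowered. With $B=1/(m\kappa)$, it shows that the exponent of $B$ cannot be lowered, and that (1.1) fails for $\rho_\Pi^{\rm lin}$.

### 4.2 The Main Algorithmic Insight: Balancing the Residuals

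Take any estimates $\hat Q_h^\pi$, and let $\hat V_h^\pi=\hat Q_h^\pi(\cdot,\pi)$ and $\hat V_{H+1}^\pi=0$. Define $\hat J$ from $\hat Q$ as $J$ was defined from $Q$. The normalized residual is

$$g_h^\pi=(r_h+P_h\hat V_{h+1}^\pi-\hat Q_h^\pi)/H.$$

For any policy $\nu$, telescoping gives $V^\nu=\hat V_1^\pi(s_1)+\sum_h\mathbb E_\nu[Hg_h^\pi+\hat Q_h^\pi-\hat V_h^\pi]$. Subtracting the case $\nu=\bar\pi$ from the case $\nu=\pi$ yields

$$V^\pi-V^{\bar\pi}=\sum_h\mathbb E_{\bar\pi}\hat J_h^{\pi,\bar\pi}+H\sum_h\big(\mathbb E_\pi g_h^\pi-\mathbb E_{\bar\pi}g_h^\pi\big).\tag{4.1}$$

We estimate the first sum from $\bar n$ episodes of a reference policy $\bar\pi$. For the second, we use datasets $\mathfrak D_h$ of transitions, each carrying one weight $\omega_\pi$ per policy:

$$\hat D(\pi)=\frac1{\bar n}\sum_{i=1}^{\bar n}\sum_h\hat J_h^{\pi,\bar\pi}(s_h^i)+\sum_h\frac1{|\mathfrak D_h|}\sum_{(x,\omega,R,s')\in\mathfrak D_h}\omega_\pi\big(R+\hat V_{h+1}^\pi(s')-\hat Q_h^\pi(x)\big).\tag{4.2}$$

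A pilot stage of about $1/\eta$ episodes confines $g_h^\pi$ to a known set of functions with second moment at most $\eta$. The bias of (4.2) is small if the weights reproduce $\mathbb E_\pi g-\mathbb E_{\bar\pi}g$ for every $g$ in this set. Since these functions are small, a uniform guarantee over them costs only about $1/\eta$ episodes, and $\eta\approx\bar\epsilon/B$ suffices. The noise of (4.2) requires a union bound over $\Pi$ alone.

## 5 Achieving Theorem 1: The PEBAL Algorithm

The algorithm makes attempts $k=1,2,\dots$ with growing budgets. Attempt $k$ uses the parameters

$$n=2^k,\qquad b=C_0Hd\log\frac{ndAH|\Pi|}{\delta},\qquad\eta=\frac{10^5H^4A^2b^2}{n},\qquad\beta^2=\log\frac{16|\Pi|k^3}{\delta}.$$

Here $C_0$, and $C_1$ below, are large universal constants.

The subroutines COVER, EVALUATE and PILOT are given in Appendix B.4. PILOT returns $\hat Q_h^\pi$, finite sets $\mathcal G_h^\pi$ of candidate residuals, estimates $m_h(\pi',g)$ of $\mathbb E_{\pi'}g$, and estimates $\hat U$ of $U$.

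> **Algorithm 1 (PEBAL: Policy Elimination with Balancing).** For each $k=1,2,\dots$ with $b\eta\le1$, run the following attempt. Abandon it if it would exceed $b^4n$ episodes.
>
> Run COVER and PILOT, and set $\Pi_1=\Pi$. For $\ell=1,2,\dots$:
>
> 1. Set $\gamma=\epsilon_\ell/(84H^2)$. If $\gamma<b\eta$, abandon the attempt.
> 2. Choose $\bar\pi\in\Pi_\ell$ minimizing $\max_{\pi\in\Pi_\ell}\hat U(\pi,\bar\pi)$, and let $\hat U_\ell$ be the minimum. Play $\bar\pi$ for $\bar n=\lceil C_1\beta^2(H\hat U_\ell/\epsilon_\ell^2+H^2/\epsilon_\ell)\rceil$ episodes.
> 3. For each $h$, call BALANCE$(h,v)$ with $v=2^j\gamma^2/\eta$ for $j=0,1,\dots,\lfloor\log_2(1/\eta)\rfloor$, until a call returns a dataset $\mathfrak D_h$. If none does, abandon the attempt.
> 4. Compute (4.2) and set $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat D(\pi)\ge\max_{\pi'\in\Pi_\ell}\hat D(\pi')-\epsilon_\ell/2\}$.
> 5. If $|\Pi_{\ell+1}|=1$ or $\epsilon_\ell\le\epsilon$, return any member of $\Pi_{\ell+1}$.

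BALANCE has one constraint for each pair $(\pi,g)$ with $\pi\in\Pi_\ell$ and $g\in\mathcal G_h^\pi$, and one for each $\pi\in\Pi_\ell$. Let $I$ index these constraints. With $\tau(\pi,g)=m_h(\pi,g)-m_h(\bar\pi,g)$, their costs are

$$c_{\pi,g}(x,\omega)=\frac{\tau(\pi,g)-\omega_\pi g(x)}{\gamma},\qquad c_\pi(x,\omega)=\frac{\omega_\pi^2}{v}.$$

Let $\mathcal N_h\subseteq\mathcal F_h$ be a $(1/n)$-net of size at most $(3n)^d$. Let $\mathcal R$ be the set of greedy policies of the sequences in $\mathcal N_1\times\dots\times\mathcal N_H$. Throughout, ties are broken by a fixed rule.

> **Algorithm 2 (BALANCE$(h,v)$).** Let $p$ be uniform on $\mathcal R$ and let $\mathfrak D$ be empty. Repeat:
>
> 1. *Collect a block of $T=\lceil18b/\eta\rceil$ episodes.* Before episode $t$, form the distribution $q_t(i)\propto\exp\big(\frac\eta9\sum_{t'<t}c_i(x^{t'},\omega^{t'})\big)$ on $I$, and define
> $$M_t(s)=\max_{a,\ \|\omega\|_\infty\le\gamma/\eta}\ \sum_{\pi\in\Pi_\ell}\Big(\frac{\omega_\pi}{\gamma}\sum_{g\in\mathcal G_h^\pi}q_t(\pi,g)g(s,a)-\frac{2q_t(\pi)\omega_\pi^2}{v}\Big).$$
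> Follow a policy drawn from $p$ to its state $s^t$ at step $h$. Let $(a^t,\omega^t)$ attain $M_t(s^t)$, and set $x^t=(s^t,a^t)$. Play $a^t$, and store the reward and next state without reading them.
> 2. If $\max_{i\in I}\frac1T\sum_tc_i(x^t,\omega^t)\le5$, *accept* the block and add it to $\mathfrak D$.
> 3. Otherwise, *reject* it and let $e=\frac\eta T\sum_tM_t$. Use EVALUATE to estimate $\mathbb E_\nu e(s_h)$ for all $\nu\in\mathcal R$, and let $\hat u(\nu)$ be the estimate plus $\eta$. Multiply each $p(\nu)$ by $1+\hat u(\nu)/\max\hat u$, and normalize.
> 4. Return $\mathfrak D$ if $|\mathfrak D|\ge360H^3\beta^2v/\epsilon_\ell^2$. Report failure if more than $100db$ blocks have been rejected.

Note that $0\le M_t\le1/\eta$, so $e$ takes values in $[0,1]$. A rejected block is still useful: it produces a function $e$ whose mean is much larger under any good design than under $p$.

## 6 What Does Theorem 1 Give in Specific Models?

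**Tabular and low-rank MDPs.** Theorem 1 with $B=2dA$ and Lemma 1 give the following.

**Corollary 1.** *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns an $\epsilon$-optimal policy of $\Pi$ after at most*

$$C\big(H^3\iota\rho_\Pi+U_\Pi\big)\log\frac{|\Pi|\iota}{\delta}+\frac{C_{\rm poly}}{\bar\epsilon}$$

*episodes.*

For $d=SA$, this improves the horizon dependence and the lower-order term of (1.1). In a low-rank MDP, the leading terms depend on neither $|\mathcal S|$ nor $|\Phi|$. By Lemma 1 and $U\le H^3$, Theorem 1 also gives the worst-case bound $\widetilde O(H^4d_0A\log(|\Pi|/\delta)/\bar\epsilon^2)+C_{\rm poly}/\bar\epsilon$.

**Linear MDPs.** Suppose $\|\varphi_h\|_2\le1$, and let $\lambda=\min_h\sup_\mu\lambda_{\min}(\Lambda_h(\mu))$.

**Corollary 2.** *If $\lambda>0$, Corollary 1 holds with $\rho_\Pi^{\rm lin}$ in place of $\rho_\Pi$, and with last term $C_{\rm poly}/(\lambda\bar\epsilon)$.*

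PEDEL [2, Theorem 1] also assumes $\lambda>0$. Up to logarithms, its bound is $H^4\rho'\log(|\Pi|/\delta)+\mathrm{poly}(d,H,1/\lambda)$. Here $\rho'$ is defined like $\rho_\Pi^{\rm lin}$, with $\varphi_h^\pi$ in place of $\varphi_h^\pi-\varphi_h^{\pi^\star}$.

The triangle inequality gives $\rho_\Pi^{\rm lin}\le4\rho'$. For $h<H$ the constant function is linear in $\varphi_h$, so Cauchy–Schwarz gives $\rho'\ge(H-1)/\bar\epsilon^2$. Also $U_\Pi\le6H^4/\bar\epsilon^2$ and $C_{\rm poly}/(\lambda\bar\epsilon)\le\bar\epsilon^{-2}+C_{\rm poly}^2/\lambda^2$. Thus for $H\ge2$, Corollary 2 recovers the bound of PEDEL up to logarithms and the additive polynomial, which for us includes $A$. In Proposition 1, the bound of PEDEL is $\Omega(\kappa^{-2})$, while Theorem 1 gives $\widetilde O(\kappa^{-1})$.

## 7 Discussion

The gains from estimating policy differences do not depend on the state space being small. They hold for any class satisfying Assumption 1, and learning the class adds only a term of order $1/\bar\epsilon$.

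**Limitations and future work.** Like PERP, our algorithm enumerates $\Pi$. It also enumerates nets of $\mathcal F_h$. We have not optimized $C_{\rm poly}$, and we need finitely many actions. Assumption 1 implies low-rank dynamics (Lemma 2), so it does not cover every Bellman-complete class. We also do not claim that the leading terms are optimal on every instance.

## Appendix A. The Example and the Lower Bound

**Proof of Proposition 2.** Use the indicator vector of the action as the feature at step 1, and $(1,\psi)/\sqrt2$ at step 2. The two policies have values $(1\pm\theta\kappa)/2$, so $\bar\epsilon=\kappa$. The suboptimal policy $\pi$ has $U(\pi,\pi^\star)=\kappa^2$. Since $\epsilon_\iota\ge\kappa/2$, we get $U_\Pi\le2\kappa^2\sum_{\ell\le\iota}\epsilon_\ell^{-2}\le11$.

The policies agree at step 1, so there we take $\omega=0$. At step 2, let $\mu$ play $i$ and then $0$, and take

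$$\omega(s,a)=-2\theta\kappa\Big(\frac{\mathbf 1\{s=z\}}{p_0}-\frac{\mathbf 1\{s=u\}}{1-p_0}\Big).$$

Then $\mathbb E_\mu\omega=0$ and $\mathbb E_\mu[\omega\psi]=-2\theta\kappa=\mathbb E_\pi\psi-\mathbb E_{\pi^\star}\psi$. As $p_0\le1/2$, we have $|\omega|\le B$ and $\mathbb E_\mu\omega^2\le8\kappa^2/p_0=4B\kappa$. Hence $\rho_\Pi(B)\le4B/\kappa$. Here $\mathcal F_h$ spans all linear functions, so Cauchy–Schwarz gives $\rho^{\rm lin}_\Pi\le\rho_\Pi(B)$.

For the lower bound, stop the algorithm after $N$ episodes. Let $\mathbb P_{i,\theta}$ be the law of its transcript on instance $(i,\theta)$. Let $\mathbb P_0$ be the law when $z$ is never reached and the step 2 rewards are fair coins. Under $\mathbb P_0$, some action $i\ne0$ is played at step 1 at most $N/m$ times in expectation. Fix this $i$.

Let $\mathbb P'_\theta$ be the law on instance $(i,\theta)$, modified so that the step 2 rewards at $u$ are fair. Coupling until the first visit to $z$ gives $\mathrm{TV}(\mathbb P_0,\mathbb P'_\theta)\le p_0N/m$. The chain rule gives

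$$\mathrm{KL}(\mathbb P'_\theta\,\|\,\mathbb P_{i,\theta})\le-\tfrac N2\log(1-\kappa^2)\le N\kappa^2.$$

The correct answers for the two signs differ. By Pinsker's inequality,

$$0.8\le\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})\le2p_0N/m+2\kappa\sqrt{N/2}.$$

So either $N\ge0.1\,mB/\kappa$, or $N\ge0.08/\kappa^2\ge0.08\,mB/\kappa$. ∎

**Proof of Proposition 1.** By Cauchy–Schwarz, $\rho_\Pi\ge\|\phi_2^{\pi_1}-\phi_2^{\pi_2}\|_1^2/\kappa^2=4/\kappa^2$. The upper bound follows from Theorem 1 and Proposition 2 with $B=1$. ∎

## Appendix B. Proof of the Upper Bound

### B.1 Notation

We fix an attempt with $b\eta\le1$, so that $b\le n$. The constant $C_0$ is chosen after all other constants. When it is large, the nets, the set $\mathcal R$, the index set $I$ and all regression classes below have size at most $e^{b/2}$. Also $b\ge\max\{72,\ \beta^2,\ Hd(k+1)\}$.

### B.2 Technical Results

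Every finite set of vectors contains a *spanner*: a basis of its span in which every member of the set has coefficients in $[-1,1]$ [21]. Indeed, one can take a basis of largest absolute determinant and apply Cramer's rule.

**Lemma 2.** *Fix a step $h$.*

*(a) The state visitations $w_h^\nu$ of all policies span a space of dimension at most $d$.*

*(b) If $w_1,\dots,w_j$ is a spanner of a finite set of state visitations, then each member of the set is pointwise at most $\sum_iw_i$.*

*(c) Let $w_1,\dots,w_K$ be state visitations and let $e_1,\dots,e_K:\mathcal S\to[0,1]$. If $\langle w_j,e_j\rangle\ge1/n+\sum_{i<j}\langle w_i,e_j\rangle$ for all $j$, then $K\le d\log_2(1+Kdn^2)$.*

*Proof.* (a) The case $h=1$ is trivial. For $h>1$, the set $\{P_{h-1}V:0\le V\le1\}\subseteq\mathcal F_{h-1}$ is convex and contains $0$. If it contains $j$ linearly independent functions, it contains a $j$-dimensional simplex. Its covering number is then at least a constant times $\alpha^{-j}$ as $\alpha\to0$, which forces $j\le d$. Hence $P_{h-1}(s'|x)$ is a sum of at most $d$ products of a function of $x$ and a function of $s'$. The claim follows.

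(b) The coefficients are at most one and the vectors are nonnegative.

(c) Take a spanner of $\{w_j\}$, of size $d'\le d$. Let $c_j\in[-1,1]^{d'}$ be the coefficients of $w_j$. Let $\vartheta_j\in[0,1]^{d'}$ list the inner products of $e_j$ with the spanner, so that $\langle c_i,\vartheta_j\rangle=\langle w_i,e_j\rangle\ge0$. With $\Sigma_j=\mathrm{Id}/(d'n^2)+\sum_{i<j}c_ic_i^\top$,

$$\|\vartheta_j\|_{\Sigma_j}\le1/n+\sum_{i<j}\langle c_i,\vartheta_j\rangle\le\langle c_j,\vartheta_j\rangle.$$

Thus $\|c_j\|_{\Sigma_j^{-1}}\ge1$, and $\det\Sigma_{j+1}\ge2\det\Sigma_j$. Bounding the determinant by the trace gives $2^K\le(1+Kd'n^2)^{d'}$. ∎

**Lemma 3.** *For each policy $\mu$ and step $h$, there is a distribution $p^\circ$ on $\mathcal R$ such that $\mathbb E_{p^\circ}e(s_h)\ge\mathbb E_\mu e(s_h)-2H/n$ for all $e:\mathcal S\to[0,1]$.*

*Proof.* Fix $e$ and consider maximizing $\mathbb E e(s_h)$. The optimal action-value function at each step $j<h$ lies in $\mathcal F_j$. Acting greedily for its nearest point in $\mathcal N_j$ loses at most $2/n$ per step. So some $\nu\in\mathcal R$ satisfies the inequality for this $e$.

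As $e$ varies, the vectors $(\mathbb E_\nu e-\mathbb E_\mu e+2H/n)_{\nu\in\mathcal R}$ therefore form a convex set disjoint from the open negative orthant. The normalized normal vector of a separating hyperplane is the required $p^\circ$. ∎

**Lemma 4.** *Let $\nu$ be a Markov policy and $f_1,\dots,f_h:\mathcal S\times\mathcal A\to[0,1]$. With $e_j=\big(\sqrt{f_j}-\sqrt{P_jf_{j+1}(\cdot,\nu)}\big)^2$,*

$$\Big|\sqrt{f_1(s_1,\nu)}-\sqrt{\mathbb E_\nu f_h}\Big|\le\sum_{j<h}\sqrt{\mathbb E_\nu e_j}.$$

*Proof.* We have $\mathbb E_\nu[P_jf_{j+1}(\cdot,\nu)]=\mathbb E_\nu f_{j+1}$. The triangle inequality in $L_2(\phi_j^\nu)$ gives $|\sqrt{\mathbb E_\nu f_j}-\sqrt{\mathbb E_\nu f_{j+1}}|\le\sqrt{\mathbb E_\nu e_j}$. Sum over $j$. ∎

### B.3 Concentration Arguments and the Good Event

Let $(x_i,y_i)_{i\le n}$ be i.i.d., with $y_i\in[0,1]$ and $f^*(x)=\mathbb E[y|x]$. For a finite class $\mathcal N$ of $[0,1]$-valued functions, put $\bar f=f+1/n$ and

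$$L(f)=\sum_i\big(\bar f(x_i)-y_i\log\bar f(x_i)\big).$$

The *confidence set* is $\mathcal C=\{f\in\mathcal N:L(f)\le\min_{\mathcal N}L+4b\}$.

**Lemma 5.** *Suppose $|\mathcal N|\le e^{b/2}$ and some member of $\mathcal N$ is uniformly within $1/n$ of $f^*$. With probability at least $1-e^{-b/2}$, every such member lies in $\mathcal C$, and every $f\in\mathcal C$ satisfies $\mathbb E(\sqrt f-\sqrt{f^*})^2\le34b/n$.*

*Proof.* Let $L^*=\sum_i(f^*(x_i)-y_i\log f^*(x_i))$, with $0\log0=0$. Let $e_f=(\sqrt{\bar f}-\sqrt{f^*})^2\in[0,2]$. Since $z^y\le1+y(z-1)$ for $z>0$,

$$\mathbb E\big[e^{(f^*-\bar f)/2}(\bar f/f^*)^{y/2}\,\big|\,x\big]\le e^{-e_f(x)/2}\le1-e_f(x)/4.$$

Where $f^*=0$ we have $y=0$, and the power is read as $1$. By Markov's inequality and a union bound, with the stated probability,

$$\tfrac12(L^*-L(f))+\tfrac n4\mathbb Ee_f\le b\qquad\text{for all }f\in\mathcal N.$$

In particular, $\min L\ge L^*-2b$. If $f^\circ$ is within $1/n$ of $f^*$, then $f^*\le\bar f^\circ\le f^*+2/n$. So $L(f^\circ)\le L^*+2$, and $f^\circ\in\mathcal C$.

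Any $f\in\mathcal C$ has $L(f)\le L^*+2+4b$, and hence $\mathbb Ee_f\le16b/n$. Finally, $(\sqrt f-\sqrt{f^*})^2\le2e_f+2/n$. ∎

We also use the Chernoff bounds for the empirical mean $\hat{\mathbb E}f$ of $n$ i.i.d. values in $[0,1]$. With probability at least $1-2e^{-b}$,

$$\hat{\mathbb E}f\le2\mathbb Ef+b/n,\qquad\mathbb Ef\le2\hat{\mathbb E}f+2b/n.\tag{B.1}$$

**The good event.** We apply Lemma 5, (B.1) and Lemma 9 below only to data that are fresh given the functions involved. Each application fails with conditional probability at most $e^{-b/2}$. An attempt uses at most $n^5$ episodes, and so involves at most $(nH|\Pi|)^{O(Hd)}\le e^{b/4}$ applications. Some application in the attempt therefore fails with probability at most $e^{-b/4}\le\delta/(2n)$. Summing over attempts, all applications succeed with probability at least $1-\delta/2$. Lemmas 6, 7, 8 and 10 are stated on this event.

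### B.4 The Pilot Stage

**COVER.** Maintain a list $\Psi$ of policies, starting from one arbitrary policy. Let $\xi_j$ follow a uniformly chosen member of $\Psi$ and play a uniform action at step $j$. In each round, collect $n$ fresh episodes from each $\xi_j$.

For $h<H$, consider chains $(f_1,\dots,f_h)\in\mathcal N_1\times\dots\times\mathcal N_h$.

- A chain is *plausible* if each $f_j$ with $j<h$ lies in the confidence set for the class $\mathcal N_j$, the step $j$ data from $\xi_j$, and the labels $\max_af_{j+1}(s_{j+1},a)$.
- A chain is *violating* if $\max_af_1(s_1,a)>35H^2Ab\,(\hat{\mathbb E}_{\xi_h}f_h+b/n)$.

If some chain is plausible and violating, add its greedy policy to $\Psi$, extended arbitrarily after step $h$, and start a new round. Otherwise stop and output $\mu_1,\dots,\mu_H$. Here $\mu_1=\xi_1$, and $\mu_{h+1}$ follows $\xi_h$ and then plays a uniform action at step $h+1$.

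**Lemma 6.** *COVER stops within $b$ rounds. For every $h$ and every $e:\mathcal S\times\mathcal A\to[0,1]$ with $\mathbb E_{\mu_h}e\le34b/n$, we have $\sup_\nu\mathbb E_\nu e\le\eta/(16H^2)$.*

*Proof.* Call $\nu$ *new at step $j$* if some $e:\mathcal S\to[0,1]$ satisfies $\mathbb E_\nu e(s_j)\ge1/n+\sum_{\nu'\in\Psi}\mathbb E_{\nu'}e(s_j)$.

Suppose $|\Psi|\le b$, and suppose that the greedy policy $\nu$ of a plausible chain is new at no step. Then $\mathbb E_\nu e\le bA\,\mathbb E_{\xi_j}e+1/n$ for every $[0,1]$-valued function $e$ of $x_j$. By Lemma 4, Cauchy–Schwarz, Lemma 5 and (B.1),

$$\max_af_1(s_1,a)\le H\Big(\mathbb E_\nu f_h+\sum_{j<h}\mathbb E_\nu e_j\Big)\le H\Big(2bA\,\hat{\mathbb E}_{\xi_h}f_h+\frac{35HAb^2}{n}\Big).$$

So the chain is not violating. Thus, while $|\Psi|\le b$, each added policy is new at some step. Apply Lemma 2(c) to the policies that are new at a given step, using $b\le n$. In total there are at most $Hd\log_2(1+dn^3)\le b/2$ additions, which proves the first claim.

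Now consider the last round. Let $h<H$ and $f\in\mathcal F_h$. Choose $f_h\in\mathcal N_h$ within $1/n$ of $f$. Going backward, choose $f_j\in\mathcal N_j$ within $1/n$ of $P_j\max_af_{j+1}(\cdot,a)$. By Lemma 5 this chain is plausible, so it is not violating. Dynamic programming and (B.1) give

$$\sup_\nu\mathbb E_\nu f\le\max_af_1(s_1,a)+H/n\le150H^2Ab\,(\mathbb E_{\xi_h}f+b/n).$$

For $e$ at step $h+1$, apply this to $f=P_h\max_ae(\cdot,a)$. We have $\mathbb E_\nu e\le\mathbb E_\nu f$ and $\mathbb E_{\xi_h}f\le A\,\mathbb E_{\mu_{h+1}}e$. Hence $\mathbb E_\nu e\le5250H^2A^2b^2/n\le\eta/(16H^2)$. At step 1, the bound $\mathbb E_\nu e\le A\,\mathbb E_{\mu_1}e$ suffices. ∎

**EVALUATE.** The input is a list of queries $(\nu,h,f)$, with $\nu$ a Markov policy and $f$ valued in $[0,1]$. Collect $n$ fresh episodes from each $\mu_j$, shared by all queries.

For each query, set $f_h=f$. For $j=h-1,\dots,1$, let $f_j$ minimize $L$ over $\mathcal N_j$, on the step $j$ data from $\mu_j$ with labels $f_{j+1}(s_{j+1},\nu)$. These labels depend only on the datasets of later steps. Output $\hat m=f_1(s_1,\nu)$.

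**Lemma 7.** *Each answer satisfies $|\sqrt{\hat m}-\sqrt{\mathbb E_\nu f}|\le\sqrt\eta$. In particular,*

$$\hat m\le2\mathbb E_\nu f+2\eta,\qquad\mathbb E_\nu f\le2\hat m+2\eta,\qquad|\hat m-\mathbb E_\nu f|\le2\sqrt{\eta\,\mathbb E_\nu f}+\eta.$$

*Proof.* By Lemmas 5 and 6, each $\mathbb E_\nu e_j$ in Lemma 4 is at most $\eta/H^2$. ∎

**PILOT.** Collect $n$ fresh episodes from each $\mu_h$. For each $\pi\in\Pi$ and $h=H,\dots,1$, regress the labels $(R_h+\hat V_{h+1}^\pi(s_{h+1}))/H$ on the step $h$ data from $\mu_h$, using the class

$$\{(f+(H-h)f')/H:\ f,f'\in\mathcal N_h\}.$$

Let $\hat f$ minimize $L$, and let $\mathcal C$ be the confidence set. Set

$$\hat Q_h^\pi=H\hat f,\qquad\mathcal G_h^\pi=\{\pm(f-\hat f):f\in\mathcal C\}.$$

Then make one call to EVALUATE, which provides the following for all $\pi,\pi'\in\Pi$.

- $\hat U(\pi,\pi')$ is $H^2$ times the sum over $h$ of the answers to the queries $(\pi',h,(\hat J_h^{\pi,\pi'}/H)^2)$.
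- For $g\in\mathcal G_h^\pi$ and $1\le j\le n$, let $\hat m_j^\pm$ answer the query $(\pi',h,\mathbf 1\{\pm g\ge j/n\})$. Then $m_h(\pi',g)$ is $\frac1n\sum_j(\hat m_j^+-\hat m_j^-)$, clipped to $[-\sqrt\eta,\sqrt\eta]$.

**Lemma 8.** *For all $\pi,\pi'\in\Pi$ and all $h$:*

*(a) $\mathcal G_h^\pi$ is a symmetric set of $[-1,1]$-valued functions in the span of $\mathcal F_h$. One of them is uniformly within $1/n$ of $g_h^\pi$.*

*(b) Every $g\in\mathcal G_h^\pi\cup\{g_h^\pi\}$ satisfies $\sup_\nu\mathbb E_\nu g^2\le\eta$.*

*(c) Every $g\in\mathcal G_h^\pi$ satisfies $|m_h(\pi',g)-\mathbb E_{\pi'}g|\le b\eta/2$.*

*(d) With $\tilde U(\pi,\pi')=\sum_h\mathbb E_{\pi'}(\hat J_h^{\pi,\pi'})^2$, we have $\tilde U\le2\hat U+2H^3\eta$ and $\hat U\le4U+18H^5\eta$.*

*Proof.* (a) By construction, $0\le\hat V_{h+1}^\pi\le H-h$. So the labels lie in $[0,1]$. By Assumption 1, the regression function $f^*=(r_h+P_h\hat V_{h+1}^\pi)/H$ is within $1/n$ of the class. Since $g_h^\pi=f^*-\hat f$, the claim follows from Lemma 5.

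(b) For $f\in\mathcal C\cup\{f^*\}$,

$$(f-\hat f)^2\le8(\sqrt f-\sqrt{f^*})^2+8\big(\sqrt{\hat f}-\sqrt{f^*}\big)^2.$$

Apply Lemmas 5 and 6 to both terms.

(c) The function $\frac1n\sum_{j=1}^n(\mathbf 1\{g\ge j/n\}-\mathbf 1\{-g\ge j/n\})$ is within $1/n$ of $g$. By (b), each of these events has probability at most $\eta n^2/j^2$. By Lemma 7, the error before clipping is at most

$$\frac1n+\frac2n\sum_{j=1}^n\Big(\frac{2\eta n}{j}+\eta\Big)\le\eta(7+4\log n)\le b\eta/2.$$

Clipping cannot increase the error, because $|\mathbb E_{\pi'}g|\le\sqrt\eta$.

(d) Lemma 7 gives $\tilde U\le2\hat U+2H^3\eta$ and $\hat U\le2\tilde U+2H^3\eta$. Next,

$$Q_h^\pi-\hat Q_h^\pi=H\sum_{j\ge h}\mathbb E_\pi[g_j^\pi(x_j)\mid x_h=\cdot\,].$$

Apply Jensen's inequality, and then (b) to the policy that follows $\nu$ through step $h$ and $\pi$ afterward. This gives $\mathbb E_\nu(Q_h^\pi-\hat Q_h^\pi)^2\le H^4\eta$ for all $\nu$. Hence $\mathbb E_{\pi'}(J_h^{\pi,\pi'}-\hat J_h^{\pi,\pi'})^2\le4H^4\eta$, and $\tilde U\le2U+8H^5\eta$. ∎

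### B.5 Analysis of BALANCE

Every call has $\gamma\ge b\eta$. By Lemma 8(c) and the clipping,

$$|\tau(\pi,g)-(\mathbb E_\pi g-\mathbb E_{\bar\pi}g)|\le\gamma,\qquad|\tau(\pi,g)|\le2\sqrt\eta.\tag{B.2}$$

For a block, let $\tau_t=\sum_{\pi,g}q_t(\pi,g)\tau(\pi,g)/\gamma$, let $\bar\tau=\frac1T\sum_t\tau_t$, and let $e=\frac\eta T\sum_tM_t$. In $\mathbb E_pe$ and $\mathbb E_\mu e$, the function $e$ is held fixed and the expectation is over $s_h$.

**Lemma 9.** *Given any history on which Lemma 8 holds, with probability at least $1-e^{-b}$ the next block satisfies*

$$\max_{i\in I}\frac1T\sum_tc_i(x^t,\omega^t)\le2+\bar\tau-\frac{\mathbb E_pe}{\eta}.$$

*Proof.* Let $\zeta=\eta/9$, and let $\mathbb E_t$ denote expectation given the past of episode $t$. Given that past, $a^t$ is a function of $s^t$, so $x^t$ is generated by a policy.

By Lemma 8(b), (B.2) and $|\omega^t_\pi|\le\gamma/\eta$, we have $|c_{\pi,g}|\le3/\eta$ and $\mathbb E_tc_{\pi,g}^2\le9/\eta$. Since $v\ge\gamma^2/\eta$, we also have $0\le c_\pi\le1/\eta$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

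$$\mathbb E_te^{\zeta c_{\pi,g}}\le1+\zeta(1+\mathbb E_tc_{\pi,g}),\qquad e^{\zeta c_\pi}\le1+2\zeta c_\pi.$$

By the choice of $(a^t,\omega^t)$,

$$\sum_{\pi,g}q_t(\pi,g)c_{\pi,g}(x^t,\omega^t)+2\sum_\pi q_t(\pi)c_\pi(x^t,\omega^t)=\tau_t-M_t(s^t).$$

Therefore $Z_t=\sum_i\exp\big(\zeta\sum_{t'\le t}c_i(x^{t'},\omega^{t'})\big)$ satisfies

$$\mathbb E_tZ_t\le Z_{t-1}\exp\big(\zeta(1+\tau_t-\mathbb E_pM_t)\big).$$

Apply Markov's inequality to the resulting supermartingale. With probability at least $1-e^{-b}$,

$$\max_i\sum_tc_i(x^t,\omega^t)\le\frac{\log Z_T}{\zeta}\le\sum_t(1+\tau_t-\mathbb E_pM_t)+\frac{b+\log|I|}{\zeta}.$$

The last term is at most $18b/\eta\le T$. Divide by $T$. ∎

**Lemma 10.** *Suppose there are a policy $\mu$ and functions $\omega_\pi^*$, for $\pi\in\Pi_\ell$, such that*

$$36\|\omega_\pi^*\|_\infty\le\gamma/\eta,\qquad72\,\mathbb E_\mu(\omega_\pi^*)^2\le v,\qquad\mathbb E_\mu[\omega_\pi^*f]=\mathbb E_\pi f-\mathbb E_{\bar\pi}f\quad\text{for all }f\in\mathcal F_h.$$

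*Then BALANCE$(h,v)$ rejects at most $100db$ blocks, and so does not report failure.*

*Proof.* In the maximum defining $M_t(s)$, we may draw $a$ from $\mu$ and take $\omega_\pi=36\,\omega_\pi^*(s,a)$. By Lemma 8(a) and (B.2),

$$\mathbb E_\mu M_t\ge36(\tau_t-1)-2\cdot36^2/72=36(\tau_t-2).$$

Thus $\bar\tau\le2+\mathbb E_\mu e/(36\eta)$. If the block is rejected, Lemma 9 gives $5<4+\mathbb E_\mu e/(36\eta)-\mathbb E_pe/\eta$, that is,

$$\mathbb E_\mu e>36(\mathbb E_pe+\eta).\tag{B.3}$$

Let $p^*$ be the average of two distributions on $\mathcal R$: the distribution $p^\circ$ of Lemma 3, and the uniform distribution on a spanner of $\{w_h^\nu:\nu\in\mathcal R\}$. It does not depend on the block.

For a rejected block, put $u(\nu)=\mathbb E_\nu e+\eta$. Lemma 3, the bound $H/n\le\eta$, (B.3) and Lemma 2(a,b) give

$$\langle p^*,u\rangle\ge\tfrac12\mathbb E_\mu e\ge18\langle p,u\rangle,\qquad\langle p^*,u\rangle\ge\frac{\max u}{2d}.$$

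By Lemma 7, $u/3\le\hat u\le3u$. So $y=\hat u/\max\hat u\in[0,1]^{\mathcal R}$ satisfies

$$\langle p^*,y\rangle\ge2\langle p,y\rangle,\qquad\langle p^*,y\rangle\ge\frac1{18d}.$$

The update therefore decreases $\mathrm{KL}(p^*\|p)$ by

$$\langle p^*,\log(1+y)\rangle-\log(1+\langle p,y\rangle)\ge(\log2-\tfrac12)\langle p^*,y\rangle\ge\frac1{100d}.$$

This divergence is nonnegative, and initially it is at most $\log|\mathcal R|\le b$. ∎

### B.6 Correctness and Sample Complexity

**Lemma 11.** *With probability at least $1-\delta$, the good event holds and, in every completed epoch of every attempt,*

$$|\hat D(\pi)-(V^\pi-V^{\bar\pi})|\le\epsilon_\ell/4\qquad\text{for all }\pi\in\Pi_\ell.$$

*Proof.* Condition on a history before the epoch on which Lemma 8 holds. We compare (4.2) with (4.1) and bound three errors by $\epsilon_\ell/12$ each.

*Reference episodes.* The variable $\sum_h\hat J_h^{\pi,\bar\pi}(s_h)$ has absolute value at most $H^2$. By Lemma 8(d) and $\eta\le\epsilon_\ell/H^2$, its second moment is at most $H\tilde U(\pi,\bar\pi)\le2H\hat U_\ell+2H^2\epsilon_\ell$. For $C_1$ large, Bernstein's inequality bounds the error of its average by $\epsilon_\ell/12$, except with probability $2e^{-\beta^2}$.

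*Bias.* Each $\mathfrak D_h$ is a union of accepted blocks, so every cost $c_i$ has average at most 5 on it. By (B.2) and the symmetry of $\mathcal G_h^\pi$,

$$\Big|\frac1{|\mathfrak D_h|}\sum_{\mathfrak D_h}\omega_\pi g(x)-(\mathbb E_\pi g-\mathbb E_{\bar\pi}g)\Big|\le6\gamma\qquad\text{for all }g\in\mathcal G_h^\pi.$$

By Lemma 8(a), the same holds for $g_h^\pi$ with an extra $(\gamma/\eta+2)/n\le\gamma$. The total bias is thus at most $7H^2\gamma=\epsilon_\ell/12$.

*Noise.* The remaining error is

$$\sum_h\frac1{|\mathfrak D_h|}\sum_{\mathfrak D_h}\omega_\pi\big(R+\hat V_{h+1}^\pi(s')-(r_h+P_h\hat V_{h+1}^\pi)(x)\big).$$

The stored pairs $(R,s')$ are not read during data collection. Condition on everything that is read. This fixes the accepted points $x$ and their weights, while the stored pairs remain independent draws from the MDP at those points.

Each bracket then has mean zero and ranges over an interval of length $H$. Since $\sum_{\mathfrak D_h}\omega_\pi^2\le5v_h|\mathfrak D_h|$, where $v_h$ is the level that produced $\mathfrak D_h$, the sum of the squared ranges of all terms is at most

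$$\sum_h\frac{5H^2v_h}{|\mathfrak D_h|}\le\frac{\epsilon_\ell^2}{72\beta^2}.$$

By Hoeffding's inequality, the noise is at most $\epsilon_\ell/12$ in absolute value, except with probability $2e^{-\beta^2}$.

Attempt $k$ runs at most $k$ epochs, since each requires $2^{-\ell}\ge\gamma\ge1/n$. The events above therefore fail with total probability at most $\sum_k4k|\Pi|e^{-\beta^2}=\sum_k\delta/(4k^2)\le\delta/2$. ∎

**Proof of Theorem 1.** We work on the event of Lemma 11.

*Correctness.* By Lemma 11, $\pi^\star$ is never eliminated, and each $\pi\in\Pi_{\ell+1}$ has $V^{\pi^\star}-V^\pi\le\epsilon_\ell$. So any returned policy is $\epsilon$-optimal.

If epoch $\ell\ge2$ is reached, then $\epsilon<\epsilon_{\ell-1}$ and $|\Pi_\ell|\ge2$. The latter implies $\Delta_{\min}\le\epsilon_{\ell-1}$. Also $2\epsilon_1=H$. Hence in every epoch that is reached,

$$\ell\le\iota\qquad\text{and}\qquad\max\{\epsilon,\Delta(\pi)\}\le2\epsilon_\ell\ \text{ for all }\pi\in\Pi_\ell.\tag{B.4}$$

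*A sufficient condition for an attempt to return.* Fix $B\ge1$ with $\rho_\Pi(B)<\infty$, and let $G(B)=H^3\iota\rho_\Pi(B)+U_\Pi$. We claim that, for a universal constant $C_2$, an attempt returns a policy if

$$\text{(i)}\ \ 168H^2Bb\eta\le\bar\epsilon\qquad\text{and}\qquad\text{(ii)}\ \ b^4n\ge C_2G(B)\beta^2.$$

By (i) we have $b\eta\le1$. By (i) and (B.4), every epoch reached has $\gamma\ge Bb\eta$. So the attempt is not abandoned in step 1.

Let $\rho_h$ be the $h$th summand of $\rho_\Pi(B)$. By definition and (B.4), there are a policy $\mu$ and admissible weights $\omega_\pi$ with $\mathbb E_\mu\omega_\pi^2\le4(\rho_h+1)\epsilon_\ell^2$ for all $\pi\in\Pi_\ell$. The functions $\omega_\pi^*=\omega_\pi-\omega_{\bar\pi}$ satisfy the identity in Lemma 10, and $36\|\omega^*_\pi\|_\infty\le72B\le\gamma/\eta$. Their second moments are at most

$$v^*=\min\{16(\rho_h+1)\epsilon_\ell^2,\ 4B^2\}.$$

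Since $72v^*\le\gamma^2/(18\eta^2)$, one of the levels in step 3 is at least $72v^*$. By Lemma 10, step 3 succeeds at a level $v\le\max\{\gamma^2/\eta,144v^*\}$.

It remains to check the budget.

- The dataset sizes requested at step $h$ of one epoch double from call to call. They sum to at most $CH^3\beta^2(\rho_h+1)+2\beta^2/\eta\le CH^3\beta^2\rho_h+Cn$.
- Beyond its requested size, a call uses at most $(100db+2)(T+Hn)\le CdbHn$ episodes. There are at most $Hk(k+1)$ calls, so these contribute at most $Cb^3n$.
- Since $\pi^\star\in\Pi_\ell$, Lemma 8(d) gives $\hat U_\ell\le4\max_{\pi\in\Pi_\ell}U(\pi,\pi^\star)+18H^5\eta$. Using $H^2b\eta\le\epsilon_\ell$, we get $\bar n\le C\beta^2\max_{\pi\in\Pi_\ell}HU(\pi,\pi^\star)/\epsilon_\ell^2+Cn$.
- COVER and PILOT use at most $(b+2)Hn$ episodes.

By (B.4), the total is at most $CG(B)\beta^2+Cb^3n$. Under (ii), this is at most $b^4n$ when $C_2$ and $C_0$ are large. The claim follows.

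*Summing over attempts.* Let $X=dAH\log(4|\Pi|/\delta)$. Lemma 1 and $U\le H^3$ give $G(2dA)\le CH^4dA\iota/\bar\epsilon^2$. So (i) and (ii) hold for $B=2dA$ at some attempt of index $O(\iota+\log X)$. Up to that attempt, $b$ is polynomial in the parameters listed in $C_{\rm poly}$.

Let $k+1$ be the attempt that returns. Attempt 1 is always skipped, so $k\ge1$. Consecutive budgets grow by a factor between 2 and 32. The total number of episodes is therefore at most $64b^4n$, where $b$ and $n$ are those of attempt $k$.

For every $B$ with $\rho_\Pi(B)<\infty$, one of (i) and (ii) fails at attempt $k$.

- If (i) fails, then $n\le CH^6A^2b^3B/\bar\epsilon$. The total is at most $C_{\rm poly}B/\bar\epsilon$.
- If (ii) fails and $\log X\le\iota$, then $k=O(\iota)$. The total is at most $CG(B)\log(|\Pi|\iota/\delta)$.
- If $\log X>\iota$, then $k=O(\log X)$. The total is $X^{O(1)}\le C_{\rm poly}B/\bar\epsilon$, since $\bar\epsilon\le H$.

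This proves the bound for all $B\ge1$ simultaneously. ∎

## Appendix C. Proofs for Specific Models

**Proof of Lemma 1.** By Lemma 2(a), $d_0=d$ is always allowed. Fix $h$ and take a spanner of $\{w_h^\pi:\pi\in\Pi\}$. Let $\mu^0$ follow a uniformly chosen policy of the spanner and play a uniform action at step $h$. By Lemma 2(b), $\phi_h^\pi\le d_0A\,\phi_h^{\mu^0}$ for all $\pi\in\Pi$.

Given any $\mu$, let $\mu'$ be the equal mixture of $\mu$ and $\mu^0$. Set $\omega=(\phi_h^\pi-\phi_h^{\pi^\star})/\phi_h^{\mu'}$, with $0/0=0$. Then $|\omega|\le2d_0A$, and $\mathbb E_{\mu'}[\omega f]=\mathbb E_\pi f-\mathbb E_{\pi^\star}f$ for every bounded $f$. Moreover,

$$\mathbb E_{\mu'}\omega^2\le2\sum_x\frac{(\phi_h^\pi(x)-\phi_h^{\pi^\star}(x))^2}{\phi_h^\mu(x)},\qquad\mathbb E_{\mu'}\omega^2\le\|\omega\|_\infty\|\phi_h^\pi-\phi_h^{\pi^\star}\|_1\le4d_0A.$$

Both bounds follow from the definition of $\rho_\Pi(2dA)$. ∎

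**Proof of Corollary 2.** Fix $h$ and choose $\mu^0$ with $\lambda_{\min}(\Lambda_h(\mu^0))\ge\lambda/2$. Given any $\mu$, let $\mu'$ be the equal mixture of $\mu$ and $\mu^0$, and set

$$\omega(x)=\varphi_h(x)^\top\Lambda_h(\mu')^{-1}(\varphi_h^\pi-\varphi_h^{\pi^\star}).$$

Then $\mathbb E_{\mu'}[\omega\varphi_h]=\varphi_h^\pi-\varphi_h^{\pi^\star}$ and $|\omega|\le8/\lambda$. Since $\Lambda_h(\mu')\succeq\Lambda_h(\mu)/2$,

$$\mathbb E_{\mu'}\omega^2\le2\|\varphi_h^\pi-\varphi_h^{\pi^\star}\|^2_{\Lambda_h(\mu)^{-1}}.$$

Hence $\rho_\Pi(8/\lambda)\le2\rho_\Pi^{\rm lin}$. Apply Theorem 1 with $B=8/\lambda$. ∎
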